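\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,bm}
\usepackage{geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\du}{\Delta u}
\newcommand{\End}{\mathrm{End}}
\newcommand{\END}{\mathbf{End}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Op}{\mathcal{A}}
\newcommand{\by}{\bm{y}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\title{The limits of polynomial variations of the end-point map\\ as a test of rigidity}
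\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether polynomial variations of the end-point map can tell if a trajectory is rigid. For a real-analytic control-linear system and an analytic unit-speed trajectory of corank at most two, we prove that the absence of non-trivial variations fixing the end-point to second order implies rigidity in the $C^\infty$ topology. No Legendre condition is assumed. The bound on the corank is sharp: the uncertainty principle yields a polynomial counterexample of corank three. At order four the test fails already in corank one, on arbitrarily short arcs. In these examples the extended end-point map is open in the $C^\infty$ topology, although the jet systems of J\'o\'zwikowski and Sikorski miss one fixed direction at every order. Conversely, we construct a rigid trajectory of a polynomial system which has a non-trivial formal deformation fixing the end-point to all orders. Thus both the curve selection lemma and Artin's approximation theorem fail for end-point maps.
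\end{abstract}

\section{Introduction}

\paragraph{The problem}
Consider a control-linear system
\begin{equation}\label{eq:sys}\tag{$\Lambda$}
\dot q(t)=\sum_i u_i(t)X_i(q(t)),\qquad q(0)=q_0,
\end{equation}
and its end-point map $\End:u\mapsto q(T)$. Higher-order conditions at an abnormal control $u$ are usually obtained by expanding $\End$ along \emph{polynomial variations}
\begin{equation}\label{eq:var}
u_s=u+s\,\du^{(1)}+s^2\du^{(2)}+\dots+s^k\du^{(k)}.
\end{equation}
The open mapping theorems of \cite{BMP,BMS} are of this kind. J\'o\'zwikowski and Sikorski \cite[Thm.~5.3]{JS} showed that, in adapted coordinates, the $k$-jet of $s\mapsto\End(u_s)$ is the state of a control-affine system steered by the $\du^{(j)}$'s. We call it the \emph{$k$-jet system}. They read the Goh conditions as its non-controllability for $k=2$, and proposed to do the same for higher $k$.

We want to know how much this hierarchy of systems can see. The most basic local question is whether the trajectory is \emph{rigid} \cite{BH}, that is, isolated up to parametrization among trajectories with the same ends. For an analytic map on a finite-dimensional space, jets of curves answer such a question completely: a point is non-isolated in its fibre if and only if a non-constant formal arc through it lies in the fibre. One implication is the curve selection lemma \cite{Mil}, and the other is Artin's approximation theorem \cite{Art}. The end-point map of an analytic system is analytic and has finitely many components, so one may hope for the same, at least in a fine enough topology on controls.

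\paragraph{Our results}
Call \eqref{eq:var} a \emph{$k$-flex} if it preserves the end-point to order $k$, and call it \emph{trivial} if $\du^{(1)}$ is an infinitesimal reparametrization. Assume that the system and the unit-speed control $u$ are real-analytic. In Theorem~\ref{thm:rigid} we prove that, in corank at most two, a trajectory with only trivial $2$-flexes is rigid in the $C^\infty$ topology. In arbitrary corank $r$ the conclusion holds for all subarcs avoiding a set of at most $r$ times (Corollary~\ref{cor:arcs}).

Theorem~\ref{thm:ex} shows where this stops. There is a polynomial system with a trajectory of corank three which has only trivial $2$-flexes, and yet is a limit of shorter trajectories with the same ends. The controls converge uniformly on a complex neighborhood of the time interval. With $4$-flexes in place of $2$-flexes the same happens in corank one, on every arc of a line. In both examples the extended end-point map is open in the $C^\infty$ topology, while one fixed direction is missed by the $k$-jet system for every $k$. So non-controllability of all the jet systems, even in this strong sense, does not imply $C^\infty$-local minimality. This concerns the converse of \cite[Hypothesis~5.4]{JS}, not that hypothesis itself.

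Finally, in Theorem~\ref{thm:formal} we construct a trajectory of a polynomial system which is rigid in the classical $L^\infty$ sense and has a non-trivial flex of infinite order. All the coefficients $\du^{(j)}$ of this flex are polynomials in $t$.

\paragraph{A remark about topologies and earlier work}
The classical sufficient conditions for rigidity, due to Agrachev and Sarychev \cite{AS}, require coercivity of the Hessian and a strong generalized Legendre condition; see \cite{Boa} for recent work under assumptions of this type. Mere positivity is not enough in $L^\infty$, because rapidly oscillating controls can make higher-order terms dominate (cf.\ \cite{Kaw}).

The closest results to ours are those of Beauchard and Marbach \cite{BM18}, who treat scalar-input systems at an equilibrium. They show that a quadratic obstruction prevails for controls small in $C^m$, where $m$ depends on the system and cannot be bounded in general. Multi-input quadratic obstructions at an equilibrium are studied in \cite{Ghe}, and quartic obstructions for smooth controls in \cite{BM26}. These works suggest $C^\infty$ as the topology in which jets should be decisive, and we borrow from them the use of interpolation inequalities. Theorem~\ref{thm:rigid} allows any number of inputs, a time-dependent Hessian, and arbitrary degeneration of its coefficients. Our counterexamples, unlike the oscillatory ones of \cite{BM18}, work in all $C^m$ at once.

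The word \emph{flex}, and the distinction between a Hessian without zeros and one with a definite component, come from the rigidity theory of frameworks \cite{CW}.

\paragraph{Notation}
We write $\|\cdot\|_m$ for the $C^m$ norm and $\CC$ for the Fr\'echet space $C^\infty([0,T])$. \emph{Test functions} are smooth functions with compact support in $(0,T)$. Sequences are indexed by $\nu$.

\section{Flexes of a trajectory}

\paragraph{The setting}
We consider \eqref{eq:sys} on an open subset of $\R^n$, with $l\ge2$ pointwise independent real-analytic fields $X_i$. Controls and their variations belong to $L^2([0,T],\R^l)$. The reference control $u$ is always real-analytic on $[0,T]$, with $|u(t)|\equiv1$, and $q$ denotes its trajectory.

The \emph{corank} $r$ is the codimension of the image of $\D_u\End$. The \emph{energy} is $E(u)=\frac12\int_0^T|u|^2\dd t$, and $\END=(\End,E)$ is the \emph{extended end-point map}. The trajectory is \emph{strictly abnormal} if $r>0$ and $\D_uE$ does not vanish on $\ker\D_u\End$.

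\begin{df}
The trajectory $q$ is \emph{$C^\infty$-rigid} if $u$ has a neighborhood in $\CC^l$ in which every control with the same end-point produces a reparametrization of $q$. We define \emph{$L^\infty$-rigidity}, which is stronger, in the same way.
\end{df}

\begin{df}
A variation is \emph{tangential} if it equals $\frac{\mathrm d}{\mathrm dt}(\chi u)$ for a function $\chi$ with $\chi(0)=\chi(T)=0$. A tuple $(\du^{(1)},\dots,\du^{(k)})$ is a \emph{$k$-flex} if \eqref{eq:var} satisfies $\End(u_s)=\End(u)+O(s^{k+1})$. A \emph{formal flex} is an infinite sequence whose first $k$ terms form a $k$-flex for every $k$. A flex is \emph{trivial} if $\du^{(1)}$ is tangential.
\end{df}

Thus $k$-flexes are the controls which bring all the jet variables of the $k$-jet system back to zero at time $T$.

\paragraph{The Hessian}
Write the trajectory of $u+s\du$ as $q+s\,b+s^2b^{(2)}+O(s^3)$. Then $b(0)=b^{(2)}(0)=0$ and \cite[Lemma~2.1]{JS}
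\begin{align}
\dot b&=\sum_i u_i\,\D X_i[b]+\sum_i\du_i\,X_i,\label{eq:b}\\
\dot b^{(2)}&=\sum_i u_i\Big(\D X_i[b^{(2)}]+\tfrac12\D^2X_i[b,b]\Big)+\sum_i\du_i\,\D X_i[b].\notag
\end{align}
Let $\phi$ be a covector annihilating the image of $\D_u\End$, and let $\phi(t)$ solve $\dot\phi=-\phi\sum_iu_i\D X_i$ with $\phi(T)=\phi$. Putting $w=(b,\du)$ we obtain
\begin{equation}\label{eq:Q}
\langle\phi,b^{(2)}(T)\rangle=Q_\phi(w):=\int_0^T\Big\langle\phi(t),\ \tfrac12\sum_iu_i\,\D^2X_i[b,b]+\sum_i\du_i\,\D X_i[b]\Big\rangle\dd t .
\end{equation}
The integral makes sense for every $w\in\CC^{n+l}$. It has the form $\int\langle A(t)w,w\rangle\dd t$ with an analytic symmetric matrix $A(t)$.

For $\du\in\ker\D_u\End$, let $\Hess(\du)$ be the class of $b^{(2)}(T)$ in the cokernel of $\D_u\End$, which we identify with $\R^r$. Such a $\du$ is the first term of a $2$-flex if and only if $\Hess(\du)=0$. To remove reparametrizations we use the space
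$$N=\{\du\in\CC^l\cap\ker\D_u\End:\ \langle u(t),\du(t)\rangle\text{ is constant}\}.$$
It is infinite-dimensional because $l\ge2$. Since $\langle u,\frac{\mathrm d}{\mathrm dt}(\chi u)\rangle=\dot\chi$, its only tangential element is $0$.

\section{Rigidity conditions of degree two}

\paragraph{The criterion}

\begin{thm}\label{thm:rigid}
Let the system and the unit-speed control $u$ be real-analytic. The trajectory $q$ is $C^\infty$-rigid in each of the following cases:
\begin{enumerate}[(i)]
\item $0$ does not belong to the convex hull of $\Hess(N\setminus\{0\})$;
\item the corank is at most two and every $2$-flex is trivial.
\end{enumerate}
\end{thm}

The difficulty is that the hypotheses contain no estimate, and the Jacobi equation may be underdetermined or have irregular singular points. We shall get estimates, with a loss of derivatives, from the theory of linear ODEs with analytic coefficients.

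\paragraph{Operators with analytic coefficients}
Let $\Op$ be the ring of scalar linear differential operators whose coefficients are real-analytic near $[0,T]$. The coefficients form a principal ideal domain, so $\Op$ is a left and right Noetherian domain. It therefore has a skew field of fractions $\mathbb F$, in which denominators can be cleared on either side.

For a matrix $L$ over $\Op$ with $p$ columns, a \emph{kernel matrix} of $L$ is a matrix $R$ over $\Op$ whose columns form a basis of the right $\mathbb F$-space $\{v\in\mathbb F^p:Lv=0\}$. It always exists, possibly with no columns. We use the following result of Malgrange.

\begin{fact}[\cite{Mal}]\label{fact:mal}
Let $P\ne0$ be a scalar linear differential operator with coefficients analytic near $t_0\in\R$. Then $P$ has a finite-dimensional cokernel on formal power series at $t_0$. For smooth $f$, the equation $Py=f$ has a smooth solution near $t_0$ whenever it has a formal solution at $t_0$.
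\end{fact}

\begin{lem}\label{lem:ode}
Let $L$ be a matrix over $\Op$ acting on $\CC^p$, and let $R$ be a kernel matrix of $L$.
\begin{enumerate}[(a)]
\item The image of $R$ on smooth functions has finite codimension in $\ker L\subset\CC^p$.
\item Let $\Gamma=(L,\ell)$, where $\ell$ is a finite list of continuous linear functionals on $\CC^p$. There is a continuous linear operator $\Pi$ such that $w-\Pi\Gamma w\in\ker\Gamma$ for all $w\in\CC^p$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that every non-zero $P\in\Op$ has finite-dimensional kernel and cokernel on $\CC$. Let $\Sigma$ be the finite set consisting of $0$, $T$ and the zeros of the leading coefficient of $P$ in $[0,T]$. On each component $J$ of $[0,T]\setminus\Sigma$ the operator is regular, so the kernel is finite-dimensional.

By Fact~\ref{fact:mal}, for $f$ in a subspace of finite codimension in $\CC$ we can solve $Py=f$ near every point of $\Sigma$. Cutting off these solutions, we see that modulo $P(\CC)$ such an $f$ is supported away from $\Sigma$. On each $J$ the space $P(C_c^\infty(J))$ has finite codimension in $C_c^\infty(J)$: solve from the left with zero data, and require zero data on the right. Hence the cokernel is finite-dimensional.

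By the open mapping theorem, $P$ is invertible in the algebra of continuous operators on $\CC$ modulo those of finite rank. The action of $\Op$ therefore extends to a homomorphism from $\mathbb F$ to this quotient algebra. Linear algebra over $\mathbb F$ gives matrices $G,H$ with $LGL=L$ and $I-GL=RH$. Represent $G$ and $H$ by continuous operators. Then
$$L-LGL\qquad\text{and}\qquad I-GL-RH$$
have finite rank. Restricting the second operator to $\ker L$ proves (a).

For (b), put $G'(f,c)=Gf$. The operator $\Theta=\Gamma-\Gamma G'\Gamma$ has finite rank, so $\Theta Z\Theta=\Theta$ for some continuous $Z$. Then $\Pi=G'+(I-G'\Gamma)Z(I-\Gamma G')$ satisfies $\Gamma\Pi\Gamma=\Gamma$.
\end{proof}

\paragraph{Slow and small sequences}
Fix positive numbers $\eps_\nu\to0$. A sequence $w_\nu$ in a Fr\'echet space is \emph{slow} if $\eps_\nu^{\delta}w_\nu$ is bounded for every $\delta>0$. It is \emph{small} if $\eps_\nu^{-c}w_\nu$ is bounded for some $c>0$. Continuous linear maps preserve both properties. Recall the interpolation inequality
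\begin{equation}\label{eq:interp}
\|f\|_m\le C_{m,M}\,\|f\|_0^{1-m/M}\,\|f\|_M^{m/M},\qquad 0\le m<M.
\end{equation}

\begin{lem}\label{lem:weak}
Let $f_\nu\in\CC$ be slow. Suppose that for some $C,c>0$ and some $j$ we have $|\int f_\nu\varphi\dd t|\le C\eps_\nu^c\|\varphi\|_j$ for all test functions $\varphi$. Then $f_\nu$ is small.
\end{lem}

\begin{proof}
Test against a bump of integral one and width $\lambda$ placed next to a given point. This gives $\|f_\nu\|_0\le C'(\lambda\|f_\nu\|_1+\eps_\nu^c\lambda^{-j-1})$. With $\lambda=\eps_\nu^{c/(j+2)}$ we get $\|f_\nu\|_0=O(\eps_\nu^{c'})$ for some $c'>0$. Now \eqref{eq:interp} with $M=2m$ gives $\|f_\nu\|_m=O(\eps_\nu^{c'/3})$ for every $m$.
\end{proof}

\paragraph{Passing to the kernel of a semidefinite form}
Call $K\subset\CC^p$ a \emph{differential subspace} if $K=\ker(L,\ell)$ with $(L,\ell)$ as in Lemma~\ref{lem:ode}, and $L$ has a kernel matrix $R$ which maps all vectors of test functions into $K$.

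\begin{lem}\label{lem:step}
Let $K$ be a differential subspace. Let $Q(w)=\int_0^T\langle A(t)w,w\rangle\dd t$, with $A$ analytic and symmetric, be non-negative on $K$. Then $K'=\{w\in K:Q(w)=0\}$ is a differential subspace. Moreover, if $w_\nu\in K$ is slow and $Q(w_\nu)$ is small, then there are $w'_\nu\in K'$ with $w_\nu-w'_\nu$ small.
\end{lem}

\begin{proof}
Denote the associated bilinear form by $Q(\cdot,\cdot)$. By the Cauchy--Schwarz inequality, $K'$ consists of those $w\in K$ for which $Q(w,\cdot)$ vanishes on $K$. Put $S=R^*A$, where $R^*$ is the formal adjoint. We have
\begin{equation}\label{eq:parts}
Q(w,R\varphi)=\int_0^T\langle Sw,\varphi\rangle\dd t
\end{equation}
whenever the derivatives of $\varphi$ up to the order of $R$ vanish at $0$ and $T$. By Lemma~\ref{lem:ode}(a), the elements of $K$ of the form $R\varphi$, with such $\varphi$, have finite codimension in $K$. Let $e_1,\dots,e_j\in K$ span a complement. Since $R\varphi\in K$ for all test functions, \eqref{eq:parts} shows that $K'=\ker\Gamma'$, where
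$$\Gamma'w=\big(Lw,\ Sw,\ \ell(w),\ Q(w,e_1),\dots,Q(w,e_j)\big).$$

Let $R_1$ be a kernel matrix of $SR$. Then $RR_1$ is a kernel matrix of the operator $w\mapsto(Lw,Sw)$. For test functions $\varphi$ we have $RR_1\varphi\in K$ and
$$Q(RR_1\varphi)=\int_0^T\langle SRR_1\varphi,R_1\varphi\rangle\dd t=0.$$
Thus $K'$ is a differential subspace.

Now let $w_\nu$ be as in the statement. By the Cauchy--Schwarz inequality the sequences $Q(w_\nu,e_i)$ are small, and for test functions $\varphi$
$$\Big|\int_0^T\langle Sw_\nu,\varphi\rangle\dd t\Big|\le Q(w_\nu)^{1/2}Q(R\varphi)^{1/2}\le C\,Q(w_\nu)^{1/2}\|\varphi\|_{\operatorname{ord}R}.$$
The sequence $Sw_\nu$ is slow, so by Lemma~\ref{lem:weak} it is small. Hence $\Gamma'w_\nu$ is small. Take $w'_\nu=w_\nu-\Pi\Gamma'w_\nu$, with $\Pi$ given by Lemma~\ref{lem:ode}(b) for $\Gamma'$.
\end{proof}

We apply this lemma repeatedly, in the manner of facial reduction in convex programming \cite{BW}.

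\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Assume (i), and suppose that $q$ is not $C^\infty$-rigid. Reparametrization by constant speed is continuous in $\CC^l$ near $u$. Hence there are non-zero $v_\nu\to0$ in $\CC^l$ such that
$$\End(u+v_\nu)=\End(u)\qquad\text{and}\qquad|u+v_\nu|\ \text{is constant in }t.$$
Put $\eps_\nu=\|v_\nu\|_0$. Let $b_\nu$ solve \eqref{eq:b} for $\du=v_\nu$ with $b_\nu(0)=0$, and set $w_\nu=(b_\nu,v_\nu)/\eps_\nu$. This sequence is bounded in $C^0$, and it is slow by \eqref{eq:interp}. It is not small, since $\|w_\nu\|_0\ge1$.

Taylor's formula for $\End$ gives $b_\nu(T)=O(\eps_\nu^2)$. It also gives $Q_\phi(w_\nu)=O(\eps_\nu)$ for every $\phi$ annihilating the image of $\D_u\End$. Constancy of the speed gives $\frac{\mathrm d}{\mathrm dt}\langle u,v_\nu/\eps_\nu\rangle=-\langle v_\nu,\dot v_\nu\rangle/\eps_\nu$, which is small.

Let $K_0\subset\CC^{n+l}$ be defined by \eqref{eq:b}, the equation $\frac{\mathrm d}{\mathrm dt}\langle u,\du\rangle=0$, and the conditions $b(0)=b(T)=0$. This is a differential subspace, isomorphic to $N$. We have just seen that $w_\nu$ satisfies its defining conditions up to small errors. By Lemma~\ref{lem:ode}(b), $w_\nu$ differs from a sequence in $K_0$ by a small sequence.

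Suppose that $w_\nu$ differs by a small sequence from a sequence $w_\nu^j$ in a differential subspace $K_j\subset K_0$. Then $w^j_\nu$ is slow and all $Q_\phi(w_\nu^j)$ are small. Also $K_j\ne0$, because $w_\nu$ is not small. By (i) and the separation theorem, there is $\phi$ such that $Q_\phi$ is non-negative and not identically zero on $K_j$. By Lemma~\ref{lem:step}, the subspace $K_{j+1}=\{w\in K_j:Q_\phi(w)=0\}$ has the property assumed of $K_j$. But the span of $\Hess(K_{j+1})$ is strictly smaller than that of $\Hess(K_j)$. This cannot go on indefinitely, and we have a contradiction.

It remains to see that (ii) implies (i). Under (ii), $\Hess$ has no zero in $N\setminus\{0\}$, and we may regard it as a pair of quadratic forms. By the Finsler--Calabi theorem \cite{Cal}, two real quadratic forms without a common non-trivial zero, on a space of finite dimension at least three, have a positive definite linear combination. Every finite subset of $N\setminus\{0\}$ lies in such a subspace of $N$, so no convex combination of its Hessians vanishes.
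\end{proof}

\paragraph{Subarcs in arbitrary corank}
The next statement is modelled on the subdivision in \cite[Lemma~4.7]{JS}.

\begin{cor}\label{cor:arcs}
Let the system and the unit-speed control be real-analytic, let the corank be $r$, and suppose that every $2$-flex is trivial. Then there is a set of at most $r$ times such that $q|_J$ is $C^\infty$-rigid for every closed interval $J\subset[0,T]$ avoiding this set.
\end{cor}

\begin{proof}
Let $N_J$ be the space $N$ of the arc $q|_J$, and call $J$ \emph{bad} if condition (i) fails for this arc. Extended by zero, elements of $N_J$ belong to $\ker\D_u\End$, and the corresponding $b$ vanishes outside $J$. The covectors $\phi(t)$ in \eqref{eq:Q} annihilate all $X_i(q(t))$, so they restrict to covectors of the same kind for $q|_J$. Hence, for bad $J$, the convex hull of $\Hess(N_J\setminus\{0\})\subset\R^r$ contains $0$.

Suppose that $J_0,\dots,J_r$ are disjoint and bad. The colorful Carath\'eodory theorem \cite{Bar} says that if each of $r+1$ sets in $\R^r$ has $0$ in its convex hull, then so does some choice of one point from each set. We get non-zero $v_i\in N_{J_i}$ and convex weights $\lambda_i$ with $\sum\lambda_i\Hess(v_i)=0$. By \eqref{eq:Q}, $v=\sum\sqrt{\lambda_i}\,v_i$ satisfies $\Hess(v)=0$, so $v$ is tangential. Then $b=\chi\dot q$, and $\chi$ vanishes at the ends of each $J_i$. Thus each $\sqrt{\lambda_i}\,v_i$ is a tangential element of $N_{J_i}$, hence zero. This is a contradiction.

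Finally, a family of compact intervals with no $r+1$ pairwise disjoint members can be pierced by $r$ points.
\end{proof}

\section{Trajectories which are rigid only formally}\label{sec:ex}

\subsection{The result and the common construction}

\begin{thm}\label{thm:ex}
For each row of the table
$$\begin{array}{c|ccccc}
&\text{order }k&\text{corank }r&\text{rank }l&\text{dimension }n&\text{time}\\\hline
\mathrm{A}&2&3&4&10&T=2\\
\mathrm{B}&4&1&3&7&\text{every }T>0\\
\mathrm{C}&6&1&2&6&\text{every }T>0
\end{array}$$
there is a bracket-generating system of $l$ pointwise independent polynomial vector fields on $\R^n$, and a strictly abnormal trajectory of corank $r$ with a constant control $u$, such that the following hold.
\begin{enumerate}[(a)]
\item Every $k$-flex is trivial. In every formal flex, all the coefficients are pointwise proportional to $u$.
\item There is a vector $\xi\ne0$ such that no polynomial variation, of any degree, satisfies $\End(u_s)=\End(u)+s^j\xi+o(s^j)$ for any $j$.
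\item There are analytic controls $u_\nu$, converging to $u$ uniformly on a complex neighborhood of $[0,T]$, with $\End(u_\nu)=\End(u)$ and $E(u_\nu)<E(u)$. In particular the trajectory is not $C^\infty$-rigid.
\item The map $\END$ is open at $u$ in the $C^\infty$ topology.
\end{enumerate}
In rows $\mathrm B$ and $\mathrm C$ the system does not depend on $T$.
\end{thm}

Row A shows that the corank in Theorem~\ref{thm:rigid}(ii) cannot be raised. In row B the first non-zero intrinsic differential of $\End$ has order four and is definite modulo tangential variations. A definite form has even degree, so by Theorem~\ref{thm:rigid} no such example of corank one has a lower order.

\paragraph{Systems of Monge type}
Fix $h=T/2$ and integers $m_1,\dots,m_d\ge0$. We use coordinates $x\in\R$, $\by=(y_i^j)_{1\le i\le d,\ 0\le j\le m_i}$ and $z\in\R^r$. Let $F(x,\by)$ be an $\R^r$-valued polynomial vanishing to second order at $\by=0$. Put $\rho=1+y_1^0+(y_1^0)^2>0$ and
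\begin{equation}\label{eq:monge}
Y=\pa_x+\sum_i\sum_{j<m_i}y_i^{j+1}\pa_{y_i^j}+F\cdot\pa_z,\qquad X_0=\rho\,Y,\qquad X_i=\pa_{y_i^{m_i}}\quad(1\le i\le d).
\end{equation}
The control $u=(1,0,\dots,0)$ moves the point $(-h,0,0)$ along the $x$-axis to $(h,0,0)$.

The linearized system consists of chains of integrators, together with $\dot b_x=\du_0+b_{y_1^0}$ and $\dot b_z=0$. So the corank is $r$. On $\ker\D_u\End$ we have $\D_uE[\du]=\int\du_0=-\int b_{y_1^0}$, which is not identically zero. So the trajectory is strictly abnormal.

Call $y=(y_1,\dots,y_d)$ \emph{admissible} if $y_i\in H^{m_i+1}(-h,h)$ and $y_i,y_i',\dots,y_i^{(m_i)}$ vanish at $\pm h$. We write $\by(x)$ for the collection of these derivatives, and use primes for the coordinates $y_i^j$ as well. An admissible $y$ defines a trajectory with $x=t-h$ and with the control
\begin{equation}\label{eq:control}
u[y]=\big(1/\rho,\ y_1^{(m_1+1)},\dots,y_d^{(m_d+1)}\big).
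\end{equation}
Its end-point is $(h,0,\FF(y))$, where $\FF(y)=\int_{-h}^hF(x,\by(x))\dd x$.

The projections of the fields to the $(x,\by)$-space are bracket-generating. Bracketing with a field $f(x,\by)\pa_z$ differentiates $f$ along these projections, and a non-zero polynomial has a non-zero derivative of some order at each point. Since $[X_i,[X_i,Y]]=\pa^2_{y_i^{m_i}}F\cdot\pa_z$, we conclude that
\begin{equation}\label{eq:bg}
\text{for $r=1$ the system is bracket-generating if $\pa^2_{y_i^{m_i}}F\not\equiv0$ for some $i$.}
\end{equation}

\paragraph{Truncated Gaussians}
Put $a(x)=h^2-x^2$ and
$$g_\nu(x)=e^{-\nu h^2/2}\sum_{j\ge4}\frac{(\nu a/2)^j}{j!}=e^{-\nu x^2/2}-e^{-\nu h^2/2}\sum_{j\le3}\frac{(\nu a/2)^j}{j!}.$$
This function is entire, is non-negative on $[-h,h]$, and vanishes with three derivatives at $\pm h$. For fixed $m$ and $j\ge1$, and for large $\nu$, we have on $[-h,h]$
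\begin{equation}\label{eq:gauss}
\|g_\nu\|_m\le\nu^{O(1)},\qquad\|g_\nu-e^{-\nu x^2/2}\|_m\le\nu^{O(1)}e^{-\nu h^2/2},\qquad\int_{-h}^hg_\nu^j\dd x\ge c_j\nu^{-1/2},
\end{equation}
with $c_j>0$. If
\begin{equation}\label{eq:eps}
0<\eps_\nu\le\nu^{O(1)}e^{-\nu h^2/2},
\end{equation}
then $\eps_\nu g_\nu\to0$ locally uniformly in the strip $|\operatorname{Im}x|<h$.

\paragraph{Reduction to two properties of a functional}

\begin{lem}\label{lem:reduce}
Let $F=F_k-y_1^{k+2}\,\bm e$, where $F_k$ is homogeneous of degree $k\ge2$ in $\by$, the vector $\bm e\in\R^r$ is non-zero, and all $m_i\le3$. Put $\FF_k(y)=\int_{-h}^hF_k\dd x$. Assume the following.
\begin{enumerate}
\item[\rm(H1)] For every admissible $y\ne0$ we have $\FF_k(y)\notin(-\infty,0]\,\bm e$.
\item[\rm(H2)] For large $\nu$, the restriction of $\FF$ to some finite-dimensional space of entire admissible functions has a zero $y^\nu$ at which it is a submersion. Its first component is $\eps_\nu g_\nu$, with $\eps_\nu$ as in \eqref{eq:eps}. Moreover $\|y^\nu\|_4\le\eps_\nu\nu^{O(1)}$, and $y^\nu\to0$ locally uniformly in the strip $|\operatorname{Im}x|<h$.
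\end{enumerate}
Then assertions (a)--(d) of Theorem~\ref{thm:ex} hold, with $\xi=(0,0,-\bm e)$.
\end{lem}

\begin{proof}
Consider a polynomial variation $u_s$. If all its coefficients are proportional to $u$, the trajectory stays on the $x$-axis. Otherwise let $m$ be the first index with $(\du_1^{(m)},\dots,\du_d^{(m)})\ne0$. Let $y\ne0$ solve $y_i^{(m_i+1)}(t-h)=\du_i^{(m)}(t)$ with zero data at $-h$. Since $\dot x_s=1+O(s)$ in $L^2$, successive integration gives
$$\by_s(t)=s^m\by(t-h)+O(s^{m+1}),\qquad z_s(T)=s^{km}\FF_k(y)+O(s^{km+1}).$$
If $\by(h)\ne0$, the end-point moves at order at most $m$, and the leading coefficient has no $z$-component. If $\by(h)=0$, then $y$ is admissible. By (H1), $z_s(T)$ then has order exactly $km$, and its leading coefficient is not $-\bm e$. This proves (b).

In both cases the end-point is not preserved to order $km$. So the first coefficient of a $k$-flex, and every coefficient of a formal flex, is proportional to $u$. An element of $\ker\D_u\End$ proportional to $u$ has $\int\du_0=0$, and is therefore tangential. This proves (a).

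Put $u_\nu=u[y^\nu]$. By (H2), these controls have the required end-point and converge as stated in (c). By \eqref{eq:control}--\eqref{eq:eps}, for large $\nu$
$$E(u_\nu)-E(u)\le-\eps_\nu\int_{-h}^hg_\nu\dd x+C\|y^\nu\|_4^2\le-c_1\eps_\nu\nu^{-1/2}+\eps_\nu^2\nu^{O(1)}<0.$$
No reparametrization lowers the energy of a constant-speed curve, so (c) follows.

For (d), note that $\End$ is a submersion at $u_\nu$. Indeed, the final values of $x$ and $\by$ can be moved freely, by rescaling the range of $x$ and adding polynomials to $y^\nu$. By (H2), the value of $z$ can be moved freely while they stay fixed.

Reparametrize $u_\nu$ by $t\mapsto t+\delta\,t(T-t)$. The resulting energy is below $E(u)$ for $\delta=0$. For any fixed small $\delta>0$ it is above $E(u)$ once $\nu$ is large. So there are $\delta_\nu\to0$ for which the reparametrized controls $\tilde u_\nu$ satisfy $\END(\tilde u_\nu)=\END(u)$. They converge to $u$ in $\CC^l$, and $\End$ is still a submersion at each of them.

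The speed $|\tilde u_\nu|$ is not constant, because another parametrization has smaller energy. Hence $\D_{\tilde u_\nu}E[\frac{\mathrm d}{\mathrm dt}(\chi\tilde u_\nu)]=\frac12\int\dot\chi\,|\tilde u_\nu|^2\dd t$ is non-zero for some test function $\chi$. Thus $\END$ is a submersion at $\tilde u_\nu$, already along a finite-dimensional space of smooth variations. Every open neighborhood of $u$ in $\CC^l$ contains some $\tilde u_\nu$, so its image is a neighborhood of $\END(u)$.
\end{proof}

\subsection{Order two: the uncertainty principle}

\paragraph{The idea}
Heisenberg's inequality says that the Gram matrix of $y'$ and $xy$ is positive semidefinite, and it degenerates for Gaussians. For non-zero functions vanishing at the ends of an interval the matrix is definite, but it can be exponentially close to a matrix of rank one. We use three quadratic equations to require that it have rank at most one.

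Take $h=1$, so that $a=1-x^2$, and let $\mathcal L\eta=a\eta'+4x\eta$. The kernel of $\mathcal L$ is spanned by $f=a^2/\|a^2\|_{L^2}$.

\begin{lem}\label{lem:gap}
If $\eta\in C^1([-1,1])$ is orthogonal to $f$, then $\|\mathcal L\eta\|_{L^2}^2\ge6\|\eta\|_{L^2}^2$.
\end{lem}

\begin{proof}
The function $\zeta(x)=-a(x)^{-3}\int_{-1}^xa^2\eta$ is bounded; near $x=1$ this uses the orthogonality. It solves $-a\zeta'+6x\zeta=\eta$, whose left-hand side is the formal adjoint of $\mathcal L$ applied to $\zeta$. In the following integrations by parts the boundary terms contain the factor $a$, so they vanish. First,
$$\int\eta^2=\int\big(a^2\zeta'^2+(6+18x^2)\zeta^2\big)\ge6\int\zeta^2.$$
Second, $\int\eta^2=\int\zeta\,\mathcal L\eta\le6^{-1/2}\|\eta\|_{L^2}\|\mathcal L\eta\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}, row A]
Take $d=3$ and $m_1=m_2=m_3=1$. Identify $\R^3\ni z$ with symmetric $2\times2$ matrices, and let $\bm e=I$. With the column vectors $\psi=(y_1',xy_1)$ and $\sigma=(y_2,y_3)$, put
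$$F=F_2-y_1^4\,I,\qquad F_2=\psi\psi^{\mathsf T}-\sigma\sigma^{\mathsf T}+|\mathcal L\sigma|^2\,I.$$

The bracket $[X_1,[X_1,Y]]$ is the constant vertical field $\operatorname{diag}(2,0)$. The bracket $[X_2,[X_2,Y]]$ is $2a^2I$, and four further brackets with $Y$ turn it into a non-zero constant multiple of $I$. Modulo multiples of $I$, we have $[X_i,Y]=\pa_{y_i^0}$ for $i=2,3$. Bracketing $Y$ with these two fields gives the off-diagonal direction. So the system is bracket-generating.

To check (H1), suppose that $\FF_2(y)=-\lambda I$ with $\lambda\ge0$. Write $\sigma=cf+\eta$, where $c\in\R^2$ and the components of $\eta$ are orthogonal to $f$. Choose a unit vector $\omega$ orthogonal to $c$. By Lemma~\ref{lem:gap},
$$-\lambda=\omega^{\mathsf T}\FF_2(y)\,\omega=\int\big(\langle\omega,\psi\rangle^2-\langle\omega,\eta\rangle^2+|\mathcal L\eta|^2\big)\ge\int\langle\omega,\psi\rangle^2+5\int|\eta|^2.$$
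Hence $\lambda=0$, $\eta=0$ and $\omega_1y_1'+\omega_2xy_1=0$. As $y_1(-1)=0$, we get $y_1=0$. Now $0=\FF_2(y)=-cc^{\mathsf T}$, so $y=0$.

To check (H2), let $M_\nu$ be the Gram matrix of $g_\nu'$ and $xg_\nu$, and let $\beta_\nu=\int g_\nu^4$. On the three-dimensional space of admissible functions $y=(\eps g_\nu,cf)$ we have
$$\FF(y)=\eps^2M_\nu-cc^{\mathsf T}-\eps^4\beta_\nu I.$$
By the argument just given, $M_\nu$ is positive definite. Let $\mu_\nu$ be its smaller eigenvalue. The Gaussian solves $g'+\nu xg=0$, so by \eqref{eq:gauss}
$$0<\mu_\nu\le\frac1{1+\nu^2}\int(g_\nu'+\nu xg_\nu)^2\le\nu^{O(1)}e^{-\nu}.$$
The larger eigenvalue is at most $\nu^{O(1)}$. It is at least $\int g_\nu'^2\ge g_\nu(0)^2$, which tends to $1$.

Put $\eps_\nu=(\mu_\nu/\beta_\nu)^{1/2}$, which satisfies \eqref{eq:eps}. The matrix $\eps_\nu^2(M_\nu-\mu_\nu I)$ is positive semidefinite of rank one. So it equals $c_\nu c_\nu^{\mathsf T}$ with $0<|c_\nu|\le\eps_\nu\nu^{O(1)}$. Then $y^\nu=(\eps_\nu g_\nu,c_\nu f)$ is a zero of $\FF$ with the required bounds.

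Let $\omega$ be a unit vector orthogonal to $c_\nu$. The derivatives of $\FF$ with respect to $c$ fill the plane of matrices $B$ with $\omega^{\mathsf T}B\omega=0$. On the other hand $\omega^{\mathsf T}(\pa_\eps\FF)\,\omega=-2\eps_\nu\mu_\nu\ne0$. So $\FF$ is a submersion at $y^\nu$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{rem}
Theorem~\ref{thm:rigid}(ii) fails in every corank $r\ge3$. Add $r-3$ functions $y_i$ with $m_i=0$, and add the components $y_i^2$ to $F$. The system remains bracket-generating and (H1) still holds. The shorter trajectories persist, with the new functions equal to zero.
\end{rem}

\subsection{Corank one: orders four and six}

Here $F$ does not depend on $x$ or on $h$. The system is thus invariant under translations in $x$, and the conclusions hold on every segment of the $x$-axis.

\begin{proof}[Proof of Theorem~\ref{thm:ex}, rows B and C]
In both rows $\bm e=1$. For row B take $d=2$, $(m_1,m_2)=(1,2)$ and $F=P_1^2+P_2^2-y_1^6$, where
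$$P_1=y_1y_2'-y_2y_1'-y_1^2,\qquad P_2=y_2y_2''-y_2'^2-y_2y_1'+y_1^2.$$
For row C take $d=1$, $m_1=3$ and $F=P_3^2-y_1^8$, where
$$P_3=y_1^2y_1'''-3y_1y_1'y_1''+2y_1'^3.$$
Both systems are bracket-generating by \eqref{eq:bg}.

Since $\FF_k\ge0$, to check (H1) we must show that $\FF_k(y)=0$ implies $y=0$. Let $J$ be a component of $\{y_1\ne0\}$, and put $\gamma=y_1'/y_1$ on $J$. As $y_1$ vanishes at the ends of $J$, the function $\gamma$ cannot be bounded.

In row C we have $0=P_3=y_1^3\gamma''$, so $\gamma$ is bounded. Hence there is no such $J$, and $y=0$.

In row B, the equation $P_1=0$ gives $y_2=(x-x_0)y_1$ on $J$ for some $x_0$. Then, almost everywhere on $J$,
$$0=P_2=y_1^2\,(x-x_0)\big((x-x_0)\gamma'-\gamma\big).$$
So $\gamma/(x-x_0)$ is locally constant on $J\setminus\{x_0\}$, and again $\gamma$ is bounded. Hence $y_1=0$. Now $0=P_2=y_2^2\,(y_2'/y_2)'$ wherever $y_2\ne0$, and the same argument gives $y_2=0$.

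To check (H2), put $\bar y^\nu=(g_\nu,xg_\nu)$ in row B and $\bar y^\nu=g_\nu$ in row C. The identities above show that the $P_i$ vanish when $g_\nu$ is replaced by $e^{-\nu x^2/2}$. So (H1) and \eqref{eq:gauss} give
$$0<\mu_\nu:=\FF_k(\bar y^\nu)\le\nu^{O(1)}e^{-\nu h^2}.$$
With $\beta_\nu=\int g_\nu^{k+2}$ we have $\FF(\eps\bar y^\nu)=\eps^k(\mu_\nu-\eps^2\beta_\nu)$. This has a simple zero at $\eps_\nu=(\mu_\nu/\beta_\nu)^{1/2}$, which satisfies \eqref{eq:eps}. Lemma~\ref{lem:reduce} applies with $y^\nu=\eps_\nu\bar y^\nu$.
\end{proof}

\section{Trajectories which are flexible only formally}

\paragraph{Motivation}
The previous section shows that curve selection fails for $\End$. We now turn to Artin approximation. We shall encode a singularly perturbed boundary value problem which is solvable to all orders in the parameter, but has an exponentially small obstruction. This mechanism is familiar from asymptotics beyond all orders \cite{KS}.

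\begin{thm}\label{thm:formal}
There is a bracket-generating polynomial system of rank three on $\R^7$, and a trajectory of corank one with a constant control on $[0,2]$, which is $L^\infty$-rigid and has a non-trivial formal flex. All the coefficients $\du^{(j)}$ of this flex are polynomials in $t$.

If the coefficients are only required to be bounded, there is such an example of rank two on $\R^4$.
\end{thm}

\begin{proof}
We use \eqref{eq:monge} with $h=1$, $r=1$ and $a=1-x^2$. Put $x=\tanh\theta$, so that $a=\operatorname{sech}^2\theta$ and $\pa_\theta=a\,\pa_x$.

In both examples $F$ will be a sum of squares. Consider a control at $L^\infty$-distance less than $\frac12$ from $u$, with the same end-point. Along its trajectory $\dot x$ is bounded below by a positive constant. So the trajectory is a reparametrization of the one defined by an admissible $y$ with $\FF(y)=0$. To prove rigidity it therefore suffices to show that $F(x,\by(x))\equiv0$ forces $y=0$.

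\smallskip
\emph{The first example.} Take $d=2$, $(m_1,m_2)=(1,2)$ and
$$F=(ay_1'-3a'y_1)^2+\big(a^6(y_2-y_1)+y_1^2\,(a^2y_2''+aa'y_2')\big)^2.$$
The system is bracket-generating by \eqref{eq:bg}. The first square vanishes exactly when $y_1=s\,a^3$ for a constant $s$. The second then vanishes exactly when
\begin{equation}\label{eq:osc}
y_2+s^2\pa_\theta^2y_2=s\operatorname{sech}^6\theta .
\end{equation}
If $s=0$, then $y=0$. Suppose that $s\ne0$. Multiplied by $\cos(\theta/s)$, the left-hand side of \eqref{eq:osc} becomes the $\theta$-derivative of $s^2\cos(\theta/s)\,\pa_\theta y_2+s\sin(\theta/s)\,y_2$. For admissible $y$ this expression tends to $0$ as $\theta\to\pm\infty$. Hence
$$\int_\R\operatorname{sech}^6\theta\,\cos(\theta/s)\dd\theta=0.$$
This is impossible. The Fourier transform of $\operatorname{sech}$ is positive everywhere, and that of $\operatorname{sech}^6$ is a positive multiple of its sixfold convolution. So the trajectory is $L^\infty$-rigid.

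On the other hand, for each $K$ put
$$y_1=s\,a^3,\qquad y_2=\sum_{j=0}^K(-1)^js^{2j+1}(a\pa_x)^{2j}a^3.$$
The operator $a\pa_x$ preserves polynomials divisible by $a^3$, so $y$ is admissible. It satisfies \eqref{eq:osc} up to $s^{2K+3}$ times a polynomial in $x$. Therefore $\End(u[y])=\End(u)+O(s^{4K+6})$. The Taylor coefficients of $s\mapsto u[y]$ are polynomials in $t$, and each of them is independent of $K$ once $K$ is large. They form a formal flex. It is non-trivial, because $\du_1^{(1)}=(a^3)''\ne0$.

\smallskip
\emph{The second example.} Take $d=1$, $m_1=1$ and
$$F=\big(a^3(ay_1'-3a'y_1)-y_1^2\big)^2.$$
Again \eqref{eq:bg} applies. Writing $y_1=a^3V$, we get $F=a^{12}(\pa_\theta V-V^2)^2$. The only solution of $\pa_\theta V=V^2$ defined for all $\theta\in\R$ is zero. So the trajectory is $L^\infty$-rigid.

The functions $a^3\theta^j$ are admissible and have bounded second derivatives in $x$. For $V=\sum_{j=0}^Ks^{j+1}\theta^j$, the expression $\pa_\theta V-V^2$ is $s^{K+2}$ times a polynomial in $s$ and $\theta$. Hence $\FF(a^3V)=O(s^{2K+4})$. As before we obtain a non-trivial formal flex, now with bounded coefficients.
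\end{proof}

\paragraph{Two questions}
Our examples of rank two in Theorem~\ref{thm:ex} have order six, and we do not know whether a lower order is possible in this rank. We also do not know whether either phenomenon occurs for a left-invariant system on a Lie group, where the jets of the end-point map are the iterated integrals computed in \cite[Sec.~4.1]{JS}.

\end{document}
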